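# Content Without Invariance: When Alignment and Entropy Discard Style

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning provably separates content from style when two views share their content exactly. Guarantees for latents that all change typically require an encoder wide enough to keep every latent. We study the case in between, where content changes, style is partly shared, and the encoder only has room for the content. Suppose that the two content vectors are Gaussian perturbations of a common source whose log-density has Hessian bounded by $K$ in units of the noise. If the cross-view correlation of style is at most $1/(1+12K)$, every minimizer of the alignment-and-entropy loss discards style exactly and recovers content up to an affine map. The result is dimension-free, covers all square-integrable encoders, and assumes no parametric form for source or style. It is optimal up to the constant 12, and we find the exact threshold for Gaussian location mixtures. We also identify the content dimension and derive an approximate guarantee for InfoNCE.

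## 1 INTRODUCTION

Self-supervised learning trains an encoder to map two views of an input to nearby points while keeping the embeddings spread out (Oord et al., 2018; Chen et al., 2020; Wang and Isola, 2020). The views are meant to agree on *content* and differ in *style*, so that the encoder retains only the former.

Von Kügelgen et al. (2021) made this precise. If content is identical in the two views, an encoder of the right width that maximizes alignment and entropy recovers content up to an invertible map. Exact invariance is essential to their proof. It allows the alignment error to vanish, and an encoder with vanishing error cannot depend on anything that changes.

Real augmentations rarely preserve a factor exactly. Rusak et al. (2025) therefore let every latent change, at its own rate, and show how to recover all of them. This does not tell us whether a *narrow* encoder still separates content from style. Once content is noisy, every informative encoder has a positive alignment error. Style that survives augmentation part of the time may then add more entropy than it costs in alignment. The usual argument through the Bayes-optimal similarity is also unavailable, because that similarity depends on style.

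We show that exact separation survives, and we quantify how much style correlation it tolerates. Our **contributions**:

- We prove that alignment and entropy isolate non-invariant content up to an affine map, for a nonparametric class of sources and arbitrary style distributions (§3.2).
- We extend the result to InfoNCE (§3.3), to unknown content dimension, and to individual latents (§3.4).
- We show that the tolerance has the optimal order, compute it exactly for Gaussian location mixtures, and show that it is zero for bounded sources (§4).

## 2 BACKGROUND

**Alignment and Entropy.** For a positive pair $(x,x^+)$ and an encoder $f$ with values in $\mathbb R^d$, we study

$$\mathcal L(f)=\tfrac14\,\mathbb E\|f(x)-f(x^+)\|^2-H(f(x)). \tag{1}$$

Here $H$ is differential entropy, taken to be $-\infty$ when there is no density. This is the objective of von Kügelgen et al. (2021), except that outputs are not confined to the unit cube. Changing the factor $1/4$ only rescales the minimizers.

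InfoNCE with squared Euclidean distance and infinitely many negatives replaces the entropy by a kernel estimate (Wang and Isola, 2020). Up to an additive constant, it is

$$\mathcal L_{\rm NCE}(f)=\tfrac14\,\mathbb E\|f(x)-f(x^+)\|^2+\mathbb E\log p_f(f(x)), \tag{2}$$

where $p_f$ is the density of $f(x)$ plus independent $\mathcal N(0,2I)$ noise.

**Identifiability With Invariant Content.** Content isolation has been extended to multimodal and partially observed data (Lyu et al., 2022; Daunhawer et al., 2023; Yao et al., 2024) and to several families of augmentations (Eastwood et al., 2023). These results rely on exactly shared latents. A recent preprint considers factors that only some augmentations preserve (arXiv:2612.34922). In our model, every content coordinate changes in every pair.

**Identifiability With Changing Latents.** Zimmermann et al. (2021), Matthes et al. (2023) and Rusak et al. (2025) identify the full latent vector when the similarity function can represent the true log-density ratio. Singer and Coifman (2008) and Peterfreund et al. (2020) recover latent coordinates from small isotropic perturbations.

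Spectral arguments give linear identifiability for Gaussian latents (Han et al., 2025; Klindt et al., 2026) and for compatible latent geometries (Nicollier et al., 2026). They need the linear functions to be the slowest features. Wang and Gao (2026) remove this requirement for Gaussian latents by assuming a lossless encoder with jointly Gaussian outputs. We allow lossy encoders and non-Gaussian sources, including multimodal ones whose slowest features are nonlinear.

**Tools.** We decompose the source by observing it through a Gaussian channel, as in stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). On each component we use a refined Poincaré inequality, proved by the method of Cordero-Erausquin et al. (2004).

## 3 IDENTIFIABLE NON-INVARIANT CONTENT

### 3.1 Setup and Intuition

Write $z=(c,s)$ for content and style. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

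**Assumption 1 (Noisy content, persistent style).** The **data** satisfy:

1. $c=u+n$ and $c^+=u+n^+$ in $\mathbb R^d$. The *source* $u$ has a finite second moment. The noises $n,n^+\sim\mathcal N(0,\Lambda^{-1})$ are independent of each other and of $u$, and $\Lambda\succ0$ is unknown.
2. Style takes values in a standard Borel space. The latents $z$ and $z^+$ have the same law, with $s\perp c^+\mid c$ and $s^+\perp c\mid c^+$.
3. Style has *persistence* at most $\theta\in[0,1)$. That is, every square-integrable $\zeta$ with $\mathbb E[\zeta(z)\mid c]=0$ satisfies $\mathbb E[\zeta(z)\zeta(z^+)]\le\theta\,\mathbb E\zeta(z)^2$.
4. $x=g(z)$ and $x^+=g(z^+)$, where $g$ is measurable and has a measurable inverse on its image.

The **model** satisfies:

5. The encoder $f$ is any measurable map to $\mathbb R^d$ with $\mathbb E\|f(x)\|^2<\infty$.

A basic example is *copy-or-resample* style. It is independent of the content, and it is copied with probability $\theta$ and otherwise redrawn. Independent Gaussian style coordinates with cross-view correlations in $[0,\theta]$ also qualify. Either example may be transformed by a content-dependent bijection, so style can depend on content.

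**Definition 3.1 (Smooth source).** For $K>0$, the source is *$K$-smooth* if its law is a mixture, finite or not, of positive $C^2$ densities $p$ that satisfy $-K\Lambda\preceq\nabla^2\log p\preceq K\Lambda$ everywhere.

This includes Student laws with finite variance, logistic laws, and Gaussian mixtures whose covariances are bounded below. Coordinates may be dependent. For a fixed such source and noise $\Lambda^{-1}=\sigma^2I$, we have $K=K_0\sigma^2$ with $K_0$ independent of $\sigma$.

To see why curvature matters, add a style feature of variance $t$ to the embedding $\Lambda^{1/2}c$. Alignment worsens by at least $(1-\theta)t/2$, while entropy grows by at most $Kt/2$. The perturbation is therefore harmful when $K$ is small. The difficulty is to make this comparison for all encoders, including those that fold the content or replace parts of it by style.

### 3.2 Identifiability of the Content

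Let $h=f\circ g$ and $\bar h(c)=\mathbb E[h(z)\mid c]$. We measure style leakage and local distortion of the content by

$$\operatorname{Leak}(f)=\mathbb E\|h(z)-\bar h(c)\|^2,\qquad \operatorname{Dist}(f)=\mathbb E\min_{O\text{ orthogonal}}\operatorname{Var}\big(\bar h(c)-O\Lambda^{1/2}c\,\big|\,u\big).$$

Set $\mathcal L^*=d/2-H(\Lambda^{1/2}c)$ and $\theta_K=1/(1+12K)$.

**Theorem 3.1 (Isolation of non-invariant content).** *Under Assumption 1, let the source be $K$-smooth and let $\theta\le\theta_K$. Then $\min\mathcal L=\mathcal L^*$, and $f$ is a minimizer if and only if*

$$f(g(z))=O\Lambda^{1/2}c+\mu\quad\text{almost surely} \tag{3}$$

*for an orthogonal matrix $O$ and a vector $\mu$. Moreover, every encoder satisfies*

$$\mathcal L(f)-\mathcal L^*\ge\tfrac12(\theta_K-\theta)\operatorname{Leak}(f)+\kappa_K\operatorname{Dist}(f). \tag{4}$$

*The constant $\kappa_K>0$ depends only on $K$, and $\inf_{K\le1}\kappa_K>0$.*

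For a fixed smooth source, $\theta_K\to1$ as the noise decreases. Every style with persistence below one is therefore removed exactly at some positive noise level. The noise also improves what is identified: content is recovered up to an affine map, whereas exact invariance determines it only up to a bijection.

*Proof sketch (full proof in Appx. C).* The entropy of the embedding is at most its cross-entropy against any density $q$. We split the source into nearly Gaussian components. For each one, we take an affine image of its content law, fitted to $\bar h$ and widened in the directions that $\bar h$ contracts. Then $q$ is the mixture of these images. The resulting bound is exact for the encoders in (3). For any other encoder, it shows that nonlinearity and style each gain less entropy than they cost in alignment. ∎

### 3.3 Extending the Guarantee to InfoNCE

The density $q$ has small curvature, so it also controls the kernel entropy estimate in (2).

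**Corollary 3.1 (InfoNCE).** *Under the assumptions of Theorem 3.1, every $f$ with $\mathcal L_{\rm NCE}(f)\le\inf\mathcal L_{\rm NCE}+\varepsilon$ satisfies*

$$\tfrac12(\theta_K-\theta)\operatorname{Leak}(f)+\kappa_K\operatorname{Dist}(f)\le\varepsilon+6Kd.$$

In these units the content noise has total variance $d$. For a fixed source and fixed $\theta<1$, the leakage and distortion of a minimizer are thus an $O(\sigma^2)$ fraction of the noise itself.

### 3.4 Extending Identifiability to Dimension and Axes

The content dimension can be selected by charging a price per output. Let $\ell(t)=\frac12\log\frac{1-t}{2\pi}$.

**Corollary 3.2 (Content dimension).** *Let the data satisfy Assumption 1 with a $K$-smooth source and $0<\theta<1/(1+18K)$. Choose $\alpha$ in the nonempty interval $\big(\ell(\theta_K),\,\ell(\tfrac{3\theta}{2+\theta})\big)$. Among square-integrable encoders of all widths $m\ge1$, the minimizers of $\mathcal L(f)-\alpha m$ are exactly those with $m=d$ that satisfy (3).*

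The rotation in (3) can be reduced with the learned diagonal weights of Rusak et al. (2025).

**Corollary 3.3 (Individual latents).** *In Theorem 3.1, suppose also that $\operatorname{Cov}(c)=I$ and that $\Lambda$ is diagonal. Minimize $\mathcal L(\hat\Lambda^{1/2}f)$ over diagonal $\hat\Lambda\succ0$ and encoders with identity covariance. Every minimizer has $h=Oc+\mu$, where $O$ is orthogonal and $O_{ij}=0$ unless $\hat\Lambda_{ii}=\Lambda_{jj}$. If the entries of $\Lambda$ are distinct, $O$ is a signed permutation.*

## 4 ANALYSIS

For a given source and noise, let $\theta^*$ be the supremum of those $\theta$ for which the minimizers are exactly (3) under every admissible style. Set $\theta^*=0$ if there is no such $\theta$. Theorem 3.1 gives $\theta^*\ge\theta_K$. The results below, proved in Appx. D, show how tight this is.

**Gaussian location mixtures have an explicit threshold.**

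**Theorem 4.1 (Exact threshold).** *Under Assumption 1, let $\Lambda^{1/2}u=w+\xi$, where $\xi\sim\mathcal N(0,\Gamma)$ is independent of $w$. Let $\gamma\ge0$ be the smallest eigenvalue of $\Gamma$.*

1. *If $\theta<\gamma/(1+\gamma)$, the minimizers of $\mathcal L$ are exactly (3).*
2. *Suppose that $\mathbb Ee^{t\|w\|^2}<\infty$ for all $t$ and that $\theta>\gamma/(1+\gamma)$. For every non-atomic copy-or-resample style, some encoder has smaller loss than all encoders that depend only on content.*

For bounded $w$, this gives $\theta^*=\gamma/(1+\gamma)$, regardless of the number, weights or positions of the clusters.

Taking $w=0$ and $\Gamma=I/K$ gives a $K$-smooth source with $\theta^*=1/(1+K)$. The constant 12 in Theorem 3.1 therefore cannot be replaced by anything below 1. Taking $\Gamma=0$ shows that $\theta^*=0$ for every bounded source, however small the noise. Exact isolation thus needs an assumption that excludes light tails, as Definition 3.1 does.

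**No source tolerates arbitrarily persistent style.**

**Theorem 4.2 (Fisher obstruction).** *Under Assumption 1, let $J$ be the Fisher information matrix of the density of $\Lambda^{1/2}c$. Suppose that $(s,s^+)$ is independent of $(c,c^+)$ and that some square-integrable function of style has cross-view correlation above $1-\lambda_{\max}(J)$. Then some encoder has smaller loss than all encoders that depend only on content.*

The Cramér–Rao inequality gives $J\succeq\operatorname{Cov}(\Lambda^{1/2}c)^{-1}$. For every fixed smooth source with noise $\sigma^2I$, Theorems 3.1 and 4.2 therefore yield

$$\frac{\sigma^2}{\sigma^2+\lambda_{\min}(\operatorname{Cov}u)}\;\le\;1-\theta^*\;\le\;12K_0\sigma^2 .$$

Redrawing the style in a fraction of order $\sigma^2$ of the pairs is both necessary and sufficient.

## 5 CONCLUSION

Exact separation of content from style does not require invariant content. Under Gaussian content noise, it suffices that style decorrelates faster than a rate set by the curvature of the source. Content is then identified affinely, and under a slightly stronger condition so is its dimension.

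The results concern population optima and near-optima. The InfoNCE guarantee is approximate and assumes infinitely many negatives. We have not treated non-Gaussian noise, and the best constant in Theorem 3.1, which lies between 1 and 12, remains open.

## A Alignment, Entropy and Variance

Throughout the appendices we replace $(u,c)$ by $(\Lambda^{1/2}u,\Lambda^{1/2}c)$, so that $n\sim\mathcal N(0,I)$. Since $g$ has a measurable inverse, $h$ ranges over all square-integrable functions of $z$. We also write $h$ and $h^+$ for the two embeddings, and set

$$\zeta=h-\bar h(c),\qquad \mathcal E(\varphi)=\mathbb E\operatorname{Var}(\varphi(c)\mid u).$$

The entropy $H(c)$ is finite, because $c$ has a finite second moment and $H(c)\ge H(n)$. Unmarked matrix norms are Frobenius norms.

**Lemma A.1.** $\tfrac14\mathbb E\|h-h^+\|^2\ge\tfrac12\mathcal E(\bar h)+\tfrac12(1-\theta)\mathbb E\|\zeta\|^2$.

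*Proof.* The left side equals $\frac12(\mathbb E\|h\|^2-\mathbb E\langle h,h^+\rangle)$. By item 2 of Assumption 1, all cross terms between $\bar h$ and $\zeta$ vanish. By item 1, $\mathbb E\langle\bar h(c),\bar h(c^+)\rangle=\mathbb E\|\mathbb E[\bar h(c)\mid u]\|^2$. Now apply item 3 to each coordinate of $\zeta$. ∎

We will use auxiliary variables $v$ such that $(u,v)$ is independent of $n$. The entropy bounds involve only the laws of $(v,u,c)$ and of $(c,h)$. In those bounds we may therefore take $(v,u)$ to be conditionally independent of $h$ given $c$. In particular, $\mathbb E[\zeta\mid c,v]=0$.

**Lemma A.2.** *Let $q_v$ be a measurable family of positive, uniformly bounded densities, and let $q=\mathbb E_vq_v$. Then*

$$H(h)\le-\mathbb E\log q(h)\le-\mathbb E\log q_v(h)+H(c)-H(c\mid v).$$

*Proof.* The first inequality is Gibbs' inequality. For each point $y$, Jensen's inequality gives

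$$-\log q(y)\le-\mathbb E[\log q_v(y)\mid c]+\mathrm{KL}(P_{v\mid c}\,\|\,P_v).$$

Set $y=h$ and average. The last term averages to $I(v;c)=H(c)-H(c\mid v)$, which is finite since $H(c\mid v)\ge H(n)$. ∎

**Lemma A.3.** *Let $u$ have density $e^{-W}$, where $W\in C^2$ and $aI\preceq\nabla^2W\preceq bI$ with $a>0$. For square-integrable $\varphi(c)\in\mathbb R^d$, put $M=\mathbb E[\varphi(c)n^\top]$ and $\varphi^\circ(c)=\varphi(c)-Mc$. Then*

$$\mathcal E(\varphi)=\|M\|^2+\mathcal E(\varphi^\circ),\qquad \operatorname{Var}\varphi(c)\le\Big(1+\frac1a\Big)\|M\|^2+\Big(1+\frac1{2a}\Big)\mathcal E(\varphi^\circ).$$

*Proof.* The identity follows from $\mathbb E[\varphi^\circ(c)n^\top]=0$. For the inequality, we first show that a smooth scalar function $k$ with $k,\nabla k\in L^2(e^{-W})$ satisfies

$$\operatorname{Var}k\le\frac1a\|\mathbb E\nabla k\|^2+\frac1{2a}\operatorname{Var}\nabla k. \tag{5}$$

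We may assume that $W$ is smooth. Indeed, symmetric mollification at scale $\epsilon$ preserves the Hessian bounds and changes $W$ uniformly by $O(\epsilon^2)$.

Let $D=\Delta-\nabla W\cdot\nabla$. We use two standard facts about $e^{-W}$:

- It satisfies the Poincaré inequality $a\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$ (Brascamp and Lieb, 1976).
- The set $\{D\psi:\psi\in C_c^\infty\}$ is dense among the mean-zero functions in $L^2(e^{-W})$ (Cordero-Erausquin et al., 2004).

For $\psi\in C_c^\infty$, Bochner's identity and the Poincaré inequality for each $\partial_i\psi$ give

$$\mathbb E(D\psi)^2=\mathbb E\|\nabla^2\psi\|^2+\mathbb E\langle\nabla^2W\,\nabla\psi,\nabla\psi\rangle\ge2a\operatorname{Var}\nabla\psi+a\|\mathbb E\nabla\psi\|^2.$$

Integrating by parts,

$$\operatorname{Var}k-\mathbb E(k-\mathbb Ek+D\psi)^2=2\mathbb E\langle\nabla k,\nabla\psi\rangle-\mathbb E(D\psi)^2.$$

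Split both gradients into means and centered parts, and complete the two squares. This bounds the last expression by the right side of (5). Letting $D\psi\to\mathbb Ek-k$ proves (5).

Now let $k(u)=\mathbb E_n\varphi(u+n)$. This function is smooth, with Jacobian $\nabla k(u)=\mathbb E[\varphi(c)n^\top\mid u]$. Hence $\mathbb E\nabla k=M$, and Bessel's inequality gives $\mathbb E\|\nabla k\|^2\le\mathcal E(\varphi)$. Applying (5) to each coordinate yields

$$\operatorname{Var}k\le\frac{\|M\|^2}{a}+\frac{\mathcal E(\varphi^\circ)}{2a}.$$

Finally, $\operatorname{Var}\varphi(c)=\mathcal E(\varphi)+\operatorname{Var}k$. ∎

## B The Entropy Bound

Write $\mathcal E_v$ for $\mathcal E$ computed conditionally on $v$.

**Proposition B.1.** *Suppose that $u\mid v$ has density $e^{-W_v}$, where $W_v\in C^2$ and $aI\preceq\nabla^2W_v\preceq bI$ with $a>0$. Define*

$$b'=\frac b{1+b},\qquad\delta=b'\Big(1+\frac1a\Big)-1\ge0,\qquad R=b'\Big(1+\frac1{2a}\Big).$$

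*Suppose that $\lambda$ satisfies $R<\lambda\le e^{-\delta}$, and set*

$$\beta=\frac{b'}\lambda,\qquad\eta=\frac12\Big(1-\frac R\lambda\Big)>0,\qquad\kappa=\frac12\min\{-\delta-\log\lambda,\ \lambda-1-\log\lambda\}.$$

*Let $h\in\mathbb R^d$ be any square-integrable random vector jointly distributed with $c$. Let $A_v=\mathbb E[\bar h(c)n^\top\mid v]$ have singular values $\sigma_{v,i}$, and put $r_v(c)=\bar h(c)-A_vc$. Then there is a positive bounded density $q$ such that*

$$-\mathbb E\log q(h)\le H(c)-\frac d2+\frac12\mathcal E(\bar h)+\frac\beta2\mathbb E\|\zeta\|^2-\mathbb E\Big[\eta\,\mathcal E_v(r_v)+\kappa\sum_i(\sigma_{v,i}-1)^2\Big], \tag{6}$$

$$q(y+t)\,q(y-t)\ge e^{-\beta\|t\|^2}q(y)^2\qquad\text{for all }y,t\in\mathbb R^d. \tag{7}$$

*Proof.* Since $b\ge a$, we have $R\ge(1+2a)/(2+2a)>1/2$. Hence $1/2<\lambda\le1$ and $0\le\kappa<1/2$. In Steps 1–4 we fix $v$, take all expectations conditionally on it, and write $A,\sigma_i,r$ for $A_v,\sigma_{v,i},r_v$.

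**Step 1: Bounding the curvature of the content law.** Let $e^{-U}$ be the density of $c\mid v$. Differentiating the Gaussian convolution gives Tweedie's formulas,

$$\nabla U(c)=\mathbb E[n\mid c],\qquad\nabla^2U(c)=I-\operatorname{Cov}(u\mid c).$$

The negative log-density of $u\mid c$ has Hessian at most $(1+b)I$. The Cramér–Rao inequality therefore gives $\operatorname{Cov}(u\mid c)\succeq I/(1+b)$, so $\nabla^2U\preceq b'I$.

**Step 2: Choosing a comparison density.** Take a singular value decomposition $A=Q_1\operatorname{diag}(\sigma_i)Q_2^\top$, measurably in $v$. Define

$$\tilde\sigma_i=\max\{\sigma_i,\sqrt\lambda\},\qquad\tau_i=\sigma_i/\tilde\sigma_i,\qquad B=Q_1\operatorname{diag}(\tilde\sigma_i)Q_2^\top.$$

Then $\|B^{-1}\|_{\rm op}^2\le1/\lambda$, and $B^{-1}A=Q_2\operatorname{diag}(\tau_i)Q_2^\top$.

Let $q_v$ be the density of $B(c-\mathbb Ec)+\mathbb E\bar h(c)$. It is positive and at most $(2\pi\lambda)^{-d/2}$. Let $\varphi$ be the centered version of $B^{-1}\bar h(c)-c$. Then

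$$-\log q_v(h)=\sum_i\log\tilde\sigma_i+U\big(c+\varphi(c)+B^{-1}\zeta\big).$$

Expand $U$ around $c$, using $\nabla^2U\preceq b'I$ and $\mathbb E[\zeta\mid c]=0$:

$$-\mathbb E\log q_v(h)\le\mathbb EU(c)+\sum_i\log\tilde\sigma_i+\mathbb E\langle\nabla U(c),\varphi(c)\rangle+\frac{b'}2\operatorname{Var}\varphi(c)+\frac\beta2\mathbb E\|\zeta\|^2. \tag{8}$$

**Step 3: Bounding the linear and quadratic terms.** We have $\mathbb E[\varphi(c)n^\top]=B^{-1}A-I$. By Step 1,

$$\mathbb E\langle\nabla U(c),\varphi(c)\rangle=\mathbb E\langle n,\varphi(c)\rangle=\sum_i(\tau_i-1).$$

Also, $\varphi^\circ=B^{-1}r$ up to a constant. Lemma A.3 gives

$$b'\operatorname{Var}\varphi(c)\le(1+\delta)\sum_i(1-\tau_i)^2+\frac R\lambda\mathcal E_v(r).$$

**Step 4: Solving the scalar problem.** We claim that, for each $i$,

$$\log\tilde\sigma_i+\tau_i-1+\frac{1+\delta}2(1-\tau_i)^2\le\frac{\sigma_i^2-1}2-\kappa(\sigma_i-1)^2. \tag{9}$$

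If $\sigma_i\ge\sqrt\lambda$, then $\tau_i=1$, and (9) follows from $\log\sigma_i\le\sigma_i-1$ and $\kappa\le1/2$.

Otherwise $\sigma_i=\sqrt\lambda\,\tau_i$ with $\tau_i\in[0,1]$. The left side of (9), minus $(\sigma_i^2-1)/2$, equals $\Xi(\tau_i)$, where

$$\Xi(\tau)=\tfrac12\log\lambda+\tau-\tfrac12+\tfrac{1+\delta}2(1-\tau)^2-\tfrac\lambda2\tau^2.$$

This function is convex, because $1+\delta\ge\lambda$. Its endpoint values are

$$\Xi(0)=\tfrac12(\log\lambda+\delta)\le-\kappa,\qquad \Xi(1)=\tfrac12(\log\lambda+1-\lambda)\le-\kappa.$$

Thus $\Xi(\tau_i)\le-\kappa\le-\kappa(\sigma_i-1)^2$, which proves (9).

Substitute Step 3 and (9) into (8), and use $\mathcal E_v(\bar h)=\sum_i\sigma_i^2+\mathcal E_v(r)$. This gives

$$-\mathbb E\log q_v(h)\le\mathbb EU(c)-\frac d2+\frac12\mathcal E_v(\bar h)+\frac\beta2\mathbb E\|\zeta\|^2-\eta\,\mathcal E_v(r)-\kappa\sum_i(\sigma_i-1)^2.$$

**Step 5: Mixing the components.** Average over $v$. The first term on the right becomes $H(c\mid v)$. Also $\mathbb E\,\mathcal E_v(\bar h)=\mathcal E(\bar h)$, since $n$ is independent of $(u,v)$. Lemma A.2 now gives (6) for $q=\mathbb E_vq_v$.

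The Hessian of $-\log q_v$ is at most $\beta I$, so each $q_v$ satisfies (7). By Cauchy–Schwarz,

$$\sqrt{q(y+t)\,q(y-t)}\ge\mathbb E_v\sqrt{q_v(y+t)\,q_v(y-t)}\ge e^{-\beta\|t\|^2/2}q(y).\qquad∎$$

**Lemma B.1.** *Under Assumption 1 and the hypotheses of Proposition B.1,*

$$\mathcal L(f)-\mathcal L^*\ge\frac{1-\theta-\beta}2\operatorname{Leak}(f)+\min\{\eta,\kappa\}\operatorname{Dist}(f). \tag{10}$$

*The same bound holds with $-H(h)$ replaced by $\mathbb E\log q(h)$ in $\mathcal L(f)$. If $\beta<1-\theta$, the minimizers of $\mathcal L$ are exactly (3).*

*Proof.* Lemma A.1 and (6) give

$$\tfrac14\mathbb E\|h-h^+\|^2+\mathbb E\log q(h)-\mathcal L^*\ge\frac{1-\theta-\beta}2\,\mathbb E\|\zeta\|^2+\mathbb E\Big[\eta\,\mathcal E_v(r_v)+\kappa\sum_i(\sigma_{v,i}-1)^2\Big].$$

The orthogonal matrix $O_v=Q_1Q_2^\top$ satisfies

$$\mathcal E_v(\bar h(c)-O_vc)=\mathcal E_v(r_v)+\sum_i(\sigma_{v,i}-1)^2.$$

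The average of the left side is at least $\operatorname{Dist}(f)$, because $n$ is independent of $(u,v)$. Together with $-H(h)\ge\mathbb E\log q(h)$, this proves (10).

Now let $\beta<1-\theta$. An affine encoder $h=Ac+\mu$ has loss

$$\tfrac12\|A\|^2-\log|\det A|-H(c),$$

which equals $\mathcal L^*$ exactly when $A$ is orthogonal. Hence $\min\mathcal L=\mathcal L^*$.

A minimizer must have $\zeta=0$ and $\mathcal E_v(r_v)=0$ for almost every $v$. Fix such a $v$. For almost every $u$, the function $r_v$ is then almost surely constant under $\mathcal N(u,I)$. It is therefore constant Lebesgue-almost everywhere. So $h$ is affine in $c$, and (3) follows. ∎

## C Proofs for Section 3

**Proof of Theorem 3.1.** Let $v$ consist of the mixture label from Definition 3.1 and the observation $u+G$, where $G\sim\mathcal N(0,I/(7K))$ is independent of everything else. Conditioning on this observation adds $7KI$ to the Hessian of the negative log-density. We may thus take $a=6K$ and $b=8K$, for which

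$$\delta=\frac1{3+24K},\qquad R=1-\delta,\qquad\frac{b'}R=\frac{12K}{1+12K}=1-\theta_K.$$

Choose $\lambda=1-\delta+\delta^2/4$. Since $\delta\le1/3$ and $e^{-\delta}>1-\delta+\delta^2/2-\delta^3/6$, we have $R<\lambda<e^{-\delta}$. Consequently $\eta,\kappa>0$ and $\beta<1-\theta_K$.

Lemma B.1 now gives the theorem with $\kappa_K=\min\{\eta,\kappa\}$. This is a positive continuous function of $\delta\in(0,1/3]$. For $K\le1$ we have $\delta\in[1/27,1/3]$, so $\kappa_K$ is bounded away from zero on that range. ∎

**Proof of Corollary 3.1.** Take $q$ and $\beta\le12K$ from the preceding proof. Let $\phi_t$ be the density of $\mathcal N(0,tI)$, and define

$$\psi(y)=\mathbb E\big[\phi_1(y-h)\,p_f(h)^{-1/2}\big].$$

For an independent copy $h'$ of $h$, the arithmetic–geometric mean inequality and symmetry give

$$\int\psi^2=\mathbb E\frac{\phi_2(h-h')}{\sqrt{p_f(h)\,p_f(h')}}\le\mathbb E\frac{\phi_2(h-h')}{p_f(h)}=1.$$

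For $N\sim\mathcal N(0,I)$, symmetry, (7) and Jensen's inequality give

$$\mathbb E\sqrt{q(y+N)}\ge\mathbb E\big(q(y+N)\,q(y-N)\big)^{1/4}\ge e^{-\beta d/4}\sqrt{q(y)}.$$

By Cauchy–Schwarz,

$$1\ge\int\psi\sqrt q\ge e^{-\beta d/4}\,\mathbb E\sqrt{q(h)/p_f(h)}.$$

Jensen's inequality then yields $\mathbb E\log p_f(h)\ge\mathbb E\log q(h)-\beta d/2$. By Lemma B.1,

$$\mathcal L_{\rm NCE}(f)\ge\mathcal L^*+\tfrac12(\theta_K-\theta)\operatorname{Leak}(f)+\kappa_K\operatorname{Dist}(f)-6Kd.$$

Gibbs' inequality gives $\mathcal L_{\rm NCE}\le\mathcal L$, so $\inf\mathcal L_{\rm NCE}\le\mathcal L^*$. The claim follows. ∎

**Proof of Corollary 3.2.** The condition on $\theta$ is equivalent to $3\theta/(2+\theta)<\theta_K$. Since $\ell$ is decreasing, the interval is nonempty. Theorem 3.1 handles $m=d$, so it remains to exclude the other widths.

*Case $m<d$.* Append to $(h,h^+)$ a further $d-m$ independent centered Gaussian pairs, each with variance $1/(1-\theta_K)$ and correlation $\theta_K$. Each adds $\ell(\theta_K)$ to the loss. The padded embedding satisfies the inequality of Lemma A.1 with $\theta_K$ in place of $\theta$. Thus (6) gives $\mathcal L(f)+(d-m)\ell(\theta_K)\ge\mathcal L^*$, and so $\mathcal L(f)-\alpha m>\mathcal L^*-\alpha d$.

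*Case $m>d$.* The source is also $K_1$-smooth for $K_1=(1-\theta)/(12\theta)\ge K$, and $\theta_{K_1}=\theta$. Construct $v$ as in the proof of Theorem 3.1, with $a=6K_1$ and $b=8K_1$.

Append to the source $m-d$ independent $\mathcal N(0,1/b)$ coordinates, each with its own unit noise. The encoder ignores them, so $\bar h$, $\zeta$ and $\mathcal E(\bar h)$ are unchanged. Lemma A.1 and Proposition B.1 in dimension $m$ give

$$\mathcal L(f)\ge\mathcal L^*+(m-d)\Big[\tfrac12-\tfrac12\log\big(2\pi e(1+1/b)\big)\Big]=\mathcal L^*+(m-d)\,\ell\Big(\frac1{1+b}\Big).$$

Since $1/(1+b)=3\theta/(2+\theta)$, we again get $\mathcal L(f)-\alpha m>\mathcal L^*-\alpha d$. ∎

**Proof of Corollary 3.3.** Here we use the original coordinates. The choice $h=c$, $\hat\Lambda=\Lambda$ is feasible and attains $\mathcal L^*$. Every minimizer therefore satisfies $\hat\Lambda^{1/2}h=O\Lambda^{1/2}c+\mu'$.

As in Rusak et al. (2025), we compare the two quadratic forms. Taking covariances gives $\hat\Lambda=O\Lambda O^\top$. Hence $\hat\Lambda^{1/2}O=O\Lambda^{1/2}$, so $h=Oc+\mu$. Finally, $\hat\Lambda O=O\Lambda$ reads $(\hat\Lambda_{ii}-\Lambda_{jj})O_{ij}=0$. ∎

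## D Proofs for Section 4

For every source, an encoder that depends only on content has $\mathcal L(f)\ge\mathcal L^*$. To see this, apply Lemma A.2 with $v=u$ and $q_u=\mathcal N(\mathbb E[\bar h(c)\mid u],I)$. It gives

$$H(h)\le\tfrac12\mathcal E(\bar h)+H(c)-d/2,$$

while the alignment term equals $\frac12\mathcal E(\bar h)$. For both negative results it therefore suffices to find an encoder with loss below $\mathcal L^*$.

**Proof of Theorem 4.1.** For part 1, note that $\gamma>0$. We can write $u=v+\sqrt\gamma\,G$, where $G$ is standard Gaussian and independent of $v$. Take $a=b=1/\gamma$, so that $\delta=0$ and $R<1$. With $\lambda=1$ we get $\beta=1/(1+\gamma)<1-\theta$, and Lemma B.1 applies.

For part 2, let $\omega$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$, and let $P_t$ be the law of $c+t\omega$. The tail assumption gives

$$\log\mathbb Ee^{\tau\langle\omega,\,c-\mathbb Ec\rangle}=\tfrac12(1+\gamma)\tau^2+o(\tau^2)\qquad(\tau\to\infty).$$

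The Donsker–Varadhan inequality with $\tau=t/(1+\gamma)$ yields

$$\mathrm{KL}(P_t\|P_0)\ge\frac{t^2}{2(1+\gamma)}-o(t^2).$$

Since $1-\theta<1/(1+\gamma)$, we can fix $t$ with $\mathrm{KL}(P_t\|P_0)>(1-\theta)t^2/2$.

Choose a set $S$ of styles with probability $p$, and let $h=c+t\omega\,\mathbf 1_S(s)$. Relative to $h=c$, the alignment term increases by $(1-\theta)t^2p(1-p)/2$. The entropy increases by

$$I(\mathbf 1_S(s);h)\ge p\,\mathrm{KL}\big(P_t\,\|\,(1-p)P_0+pP_t\big).$$

By lower semicontinuity, the last divergence has limit inferior at least $\mathrm{KL}(P_t\|P_0)$ as $p\to0$. Thus $\mathcal L(f)<\mathcal L^*$ for small $p$. ∎

**Proof of Theorem 4.2.** Bounded functions are dense in $L^2$. We can therefore choose a bounded $\chi(s)$ with mean zero, variance one, and cross-view correlation $\rho>1-\lambda_{\max}(J)$. Let $\omega$ be a top unit eigenvector of $J$, and set $h=c+\epsilon\chi(s)\omega$. Relative to $h=c$, the alignment term increases by $(1-\rho)\epsilon^2/2$ and the entropy increases by $I(\chi(s);h)$.

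Apply the bound $\mathrm{KL}(P\|Q)\ge\mathbb E_PT-\mathbb E_Q(e^T-1)$, with $P$ the joint law of $(\chi(s),h)$ and $Q$ the product of its marginals. Take $T=\epsilon\chi\,\psi(h)$ with $\psi\in C_c^\infty$. Taylor expansion gives

$$I(\chi(s);h)\ge\epsilon^2\,\mathbb E\big[\partial_\omega\psi(c)-\tfrac12\psi(c)^2\big]-O(\epsilon^3).$$

Let $e^{-U}$ be the density of $c$. Its score $\nabla U(c)=\mathbb E[n\mid c]$ is square-integrable, and integration by parts gives $\mathbb E\,\partial_\omega\psi(c)=\mathbb E[\psi(c)\,\partial_\omega U(c)]$.

As $\psi\to\partial_\omega U$ in $L^2(e^{-U})$, the coefficient of $\epsilon^2$ tends to $\lambda_{\max}(J)/2$, which exceeds $(1-\rho)/2$. Fixing a sufficiently close $\psi$ and taking $\epsilon$ small gives $\mathcal L(f)<\mathcal L^*$. ∎
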